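# Limits of the Subperiod Bound for the Period-Aware Asymptotic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The period-aware asymptotic gain (PAG) bounds the output of a stable system under bounded $T$-periodic inputs. Its AC component at $T$ is at least its value at any subperiod $T/k$. We ask how far this bound can be improved, with no restriction on the system order. For stable linear systems we prove a new inequality between the gains at different periods. It implies that, in the worst case, values prescribed at $M$ periods and obeying the subperiod bound cannot be matched by a system with $p$ outputs within a factor smaller than $c\sqrt{M/(p\ln M\ln\ln M)}$. A construction achieves the factor $\sqrt{\lceil M/p\rceil}$ with arbitrarily small additive error. For single-input single-output (SISO) linear systems we also describe all gain curves, up to a factor of 2 and uniform approximation on bounded ranges of periods. With a nonlinear output map, a fixed input amplitude and finitely many periods, any values obeying the subperiod bound can be approximated.

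## I. Introduction

The *period-aware asymptotic gain* (PAG) was introduced by Ponomarev, Gröll and Hagenmeyer [1]. It bounds the steady-state output of a stable system whose input has a known amplitude bound and period $T$, but an arbitrary shape. We study its AC component $\gamma(T)$, the gain between the zero-mean parts of the input and the output. A closely related integral appears in Karafyllis [2], and energy-based gains for periodic inputs are studied in [3].

A plot of $\gamma$ is meant to be read like a Bode magnitude diagram. However, the values of $\gamma$ at different periods are not independent. A signal of period $T/k$ also has period $T$, so
$$\gamma(T)\ge\gamma(T/k),\qquad k\in\mathbb N. \tag{1}$$
This is [1, Proposition 1], which we call the *subperiod bound*. It is the only inequality between different periods given in [1], and we know of no other in the literature. We show that for SISO linear systems, data at $M$ periods can improve (1) by a factor $M^{1/2-o(1)}$. Conversely, any $M$ values obeying (1) can be matched, up to an arbitrarily small error, within the factor $\sqrt M$.

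The closest earlier work concerns *secret sharing*. Ibinson, Linden and Winter [4] used it to show that monotonicity is the only general inequality between the relative entropies of marginals. The linear PAG also measures marginals, since periodizing an impulse response retains only a residue of the time variable. Our setting differs in two ways:

- the shares are residues, as in [5], so their sizes are dictated by the periods;
- the period is a continuous variable, and one system must serve all periods at once.

The first difference produces new inequalities. We obtain them by adapting Csirmaz's lower bound on share sizes [6], Neyman's entropy estimate for martingales [7], and an argument of Kilian and Nisan (see [8]). The second difference is handled with the help of prime numbers.

Section III states the problem. Section IV solves it, up to logarithms, for linear systems and finitely many periods. Section V treats whole curves, and Section VI treats nonlinear systems. Section VII gives an inequality involving only seven periods.

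## II. Preliminaries

We use the following notation:

- $e(x)=\exp(2\pi jx)$ and $\mathbb T=\mathbb R/\mathbb Z$;
- $S\mid T$ means $T/S\in\mathbb N$, and $(n,Q)$ is the greatest common divisor;
- $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $L^1$ or $\ell^1$ norm;
- a *stable system* is $\dot x=Ax+Bu$, $y=Cx$ with $A$ Hurwitz. Its transfer matrix is $G$, and its impulse response is extended by zero to $t<0$.

A *kernel* is any real integrable matrix function $H$ on $\mathbb R$. Given a kernel:

- $\hat H(\nu)=\int H(t)e(-\nu t)\,dt$;
- $\Pi_TH(\theta)=T\sum_{k\in\mathbb Z}H(T\theta+kT)$, $\theta\in\mathbb T$, is its periodization. It has Fourier coefficients $\hat H(k/T)$, and $\|\Pi_TH\|_1\le\|H\|_1$;
- with $\mu$ ranging over constant rows,
$$\gamma_H(T)=\max_{\|v\|=1}\min_\mu\|v^{\mathsf T}\Pi_TH-\mu\|_1; \tag{2}$$
- for a row kernel $h$, $\tilde\gamma_h(T)=\|\Pi_Th-\hat h(0)\|_1$. Thus $\gamma_h\le\tilde\gamma_h\le2\gamma_h$.

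For an impulse response, (2) is the exact AC gain by [1, Theorem 1]. We omit the subscript when the system is clear.

**Lemma 1.** For every kernel $H$, the functions $\gamma_H$, $\|\hat H\|$ and, for a row kernel, $\tilde\gamma_H$ can be approximated simultaneously and uniformly by those of a stable system.

*Proof.* These functions are invariant under time shifts of $H$ and Lipschitz in $H\in L^1$. Truncate $H$ and shift it to $t\ge0$. Then approximate it by combinations of $\exp(-kt)$, $k\in\mathbb N$. These are dense in $L^1(0,\infty)$ by the substitution $x=\exp(-t)$ and the Weierstrass theorem. ∎

We also need three known results.

- *Weyl's criterion.* Let $(k_1,\dots,k_n)\in\mathbb Z^n$ run through a sequence along which every fixed nontrivial integer linear relation eventually fails. For $\theta$ uniform on $\mathbb T$, the vector $(k_1\theta,\dots,k_n\theta)$ converges in law to the uniform distribution on $\mathbb T^n$.
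- *Kronecker's theorem*, in the form used by Bohr for Dirichlet series. If $\chi$ is completely multiplicative and $|\chi|=1$, then any finitely many values $\chi(k)$ can be approximated simultaneously by $k^{j\tau}$ with one real $\tau$.
- *The Green–Tao–Ziegler theorem* ([9, Corollary 1.9], made unconditional in [10], [11]). Consider finitely many affine forms with integer coefficients. Suppose that their linear parts are pairwise nonproportional and positive on a nonempty open convex cone. Suppose also that for each prime there is an integer point where no form is divisible by it. Then the cone contains infinitely many integer points where all the forms are prime.

The last two are used only in Section V.

## III. How Far Can the Bound Be Improved?

**Definition 1.** A *specification* of size $M$ consists of distinct periods $T_1,\dots,T_M$ and values $\phi_1,\dots,\phi_M\ge0$ such that $\phi_i\le\phi_k$ whenever $T_i\mid T_k$.

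**Definition 2.** $D(M,p)$ is the infimum of the numbers $D\ge1$ with the following property. For every specification of size at most $M$ and every $\varepsilon>0$, some stable system with $p$ outputs satisfies
$$\phi_i-\varepsilon\le\gamma(T_i)\le D\phi_i+\varepsilon\quad\text{for all }i. \tag{3}$$
The numbers of inputs and states are unrestricted.

If (1) were the only restriction on the PAG, then $D(M,p)$ would equal 1. In general, $D(M,p)$ measures the combined strength of all further restrictions on $M$ values.

## IV. Linear Case

### A. A New Inequality

**Theorem 1.** Let $N\in\mathbb N$, let $d_1,\dots,d_m$ be divisors of $N$, and let $n_0\mid n_1\mid\dots\mid n_m$ be positive integers coprime to $N$. Then every stable SISO system satisfies, for all $T>0$,
$$\sum_{i=1}^m\big(\gamma(d_in_iT)-\gamma(d_in_{i-1}T)\big)^2\le18\ln(3N)\,\gamma(Nn_mT)^2. \tag{4}$$

*Proof.* Rescale time so that $T=1$. Put $Q=Nn_m$ and $\Gamma=\gamma(Q)$. By (1) we may assume $\Gamma>0$. Let $h$ be the impulse response, and let $F$ be $\sum_kh(t+kQ)$ minus its median on $[0,Q)$. Then $\|F\|_1=\Gamma$.

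For $n\mid Q$, let $J_n(c)$ be the total variation of the image of the signed measure $(F-c/Q)\,dt$ under reduction modulo $n$. Then $\gamma(n)=\min_cJ_n(c)$. Since $J_n(0)\le\Gamma$ and $J_n(c)\ge|c|-\Gamma$, every minimizer has $|c|\le2\Gamma$.

Let $(X,S)$ be a random element of $[0,Q)\times\{+,-,0\}$ with the respective densities
$$\frac{F^+}{3\Gamma},\qquad\frac{F^-}{3\Gamma},\qquad\frac2{3Q},$$
where $F^\pm$ are the positive and negative parts of $F$. Set $v_c(\pm)=\pm1$ and $v_c(0)=-c/(2\Gamma)$. Then
$$(F-c/Q)\,dt=3\Gamma\,\mathbb E[v_c(S);X\in dt].$$

Let $P_i$ be the conditional law of $(S,\lfloor X\rfloor\bmod N)$ given $X\bmod n_i$. This is a martingale of probability vectors on $3N$ points. For $d\mid N$, the Chinese remainder theorem shows that $X\bmod dn_i$ and the pair $(X\bmod n_i,\lfloor X\rfloor\bmod d)$ determine each other. Hence $J_{dn_i}(c)=3\Gamma\,\mathbb E\Lambda_{d,c}(P_i)$, where
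$$\Lambda_{d,c}(P)=\sum_{x\bmod d}\Big|\sum_s\ \sum_{y\equiv x\ (\mathrm{mod}\ d)}v_c(s)P(s,y)\Big|.$$
For $|c|\le2\Gamma$ this function is 1-Lipschitz in $\ell^1$. Taking $d=d_i$ and $c$ optimal for the period $d_in_{i-1}$ gives
$$0\le\gamma(d_in_i)-\gamma(d_in_{i-1})\le3\Gamma\,\mathbb E\|P_i-P_{i-1}\|_1. \tag{5}$$

We finish as in [7]. Let $\mathcal H$ denote entropy and $\mathrm{KL}$ relative entropy. Pinsker's inequality and the martingale property give
$$\mathbb E\|P_i-P_{i-1}\|_1^2\le2\,\mathbb E\,\mathrm{KL}(P_i\|P_{i-1})=2\,\mathbb E\big[\mathcal H(P_{i-1})-\mathcal H(P_i)\big].$$
The sum over $i$ is at most $2\ln(3N)$. Squaring (5) and summing proves (4). ∎

Inequality (4) is strongest when the $d_i$ are distinct, because $N$ can have far more than $\ln N$ divisors.

### B. A Matching Construction

The next lemma uses the classical fact that lacunary cosine sums are nearly Gaussian.

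**Lemma 2.** Given periods $T_1,\dots,T_M$ and $\varepsilon>0$, there are scalar kernels $h_1,\dots,h_M$ such that for all $c\in\mathbb R^M$ and all $k$
$$\Big|\gamma_{\sum c_ih_i}(T_k)-\Big(\sum_{i:\,T_i\mid T_k}c_i^2\Big)^{1/2}\Big|\le\varepsilon\|c\|. \tag{6}$$

*Proof.* Take distinct large primes $\ell_{i,r}$, $1\le r\le K$. Then $\ell_{i,r}T_k/T_i$ is an integer exactly when $T_i\mid T_k$. Put
$$h_i(t)=\sqrt{\pi/K}\;w(t)\sum_{r=1}^K\cos(2\pi\ell_{i,r}t/T_i),$$
where $w$ is a scalar kernel with $\hat w(0)=1$. If $\hat w$ is supported close enough to 0, then
$$\Pi_{T_k}h_i(\theta)=\sqrt{\pi/K}\,\sum_{r=1}^K\cos(2\pi\ell_{i,r}\theta T_k/T_i)$$
when $T_i\mid T_k$, and $\Pi_{T_k}h_i=0$ otherwise.

First let the ratios of successive chosen primes tend to infinity, and then let $K\to\infty$. By Weyl's criterion and the central limit theorem, the functions $\Pi_{T_k}h_i$ with $T_i\mid T_k$ converge in law to independent centered Gaussians of variance $\pi/2$. Second moments stay bounded, so the minimum in (2) converges as well. A centered Gaussian of variance $\pi\sigma^2/2$ has mean absolute value $\sigma$. This gives (6) for each $c$, and pointwise convergence of seminorms on $\mathbb R^M$ is uniform on the unit sphere. ∎

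**Theorem 2.** There is an absolute constant $c>0$ such that for all $M\ge16$ and $p\ge1$
$$c\sqrt{\frac{M}{p\ln M\ln\ln M}}\le D(M,p)\le\sqrt{\lceil M/p\rceil}. \tag{7}$$
One input suffices for the upper bound. In particular, $D(M,p)=1$ for $p\ge M$.

*Proof.* For the upper bound, split the indices into groups $I_1,\dots,I_p$ of size at most $\lceil M/p\rceil$. Let $H$ be the column with entries $\sum_{i\in I_q}\phi_ih_i$, $q=1,\dots,p$. Apply (6) to $v^{\mathsf T}H$ and maximize over unit vectors $v$. This shows that $\gamma_H(T_k)$ is arbitrarily close to
$$\max_q\Big(\sum_{i\in I_q,\ T_i\mid T_k}\phi_i^2\Big)^{1/2},$$
which lies between $\phi_k$ and $\sqrt{\lceil M/p\rceil}\,\phi_k$. Lemma 1 supplies a stable system.

For the lower bound we use a specification modeled on the access structure of [6]. Let $m=\lfloor(M-1)/2\rfloor$, and let $r$ be minimal with $\binom r{\lfloor r/2\rfloor}\ge m$. Let $N$ be the product of the first $r$ odd primes. Then $r=O(\ln M)$ and
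$$\ln N=O(r\ln r)=O(\ln M\ln\ln M).$$
Choose distinct divisors $d_1,\dots,d_m$ of $N$, each with $\lfloor r/2\rfloor$ prime factors. Prescribe
$$\phi(2^id_i)=1,\qquad\phi(2^{i-1}d_i)=0,\qquad\phi(2^mN)=1. \tag{8}$$
No $d_i$ divides another, so no period with value 1 divides a period with value 0. Thus (8) is a specification.

Suppose that a system with impulse response $H$ satisfies (3). We reduce it to SISO systems using independent standard Gaussian vectors $v$ and $\xi$. For a row kernel $h$, the identity $\mathbb E|a\cdot\xi|=\sqrt{2/\pi}\,\|a\|$ and the inequalities $\gamma\le\tilde\gamma\le2\gamma$ give
$$\tfrac12\sqrt{2/\pi}\,\gamma_h\le\mathbb E\gamma_{h\xi}\le\sqrt{2/\pi}\,\gamma_h.$$
For fixed $T$, the seminorm $v\mapsto\gamma_{v^{\mathsf T}H}(T)$ lies between $\gamma_H(T)|v\cdot v_0|$ and $\gamma_H(T)\|v\|$ for some unit vector $v_0$. Therefore
$$\gamma_H/\pi\le\mathbb E\gamma_{v^{\mathsf T}H\xi}\le\sqrt p\,\gamma_H.$$
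Apply (4) with $n_i=2^i$ to $v^{\mathsf T}H\xi$, use the Cauchy–Schwarz inequality, and take expectations:
$$m\Big(\frac{1-\varepsilon}\pi-\sqrt p\,\varepsilon\Big)\le\sqrt{18mp\ln(3N)}\,(D+\varepsilon).$$
Letting $\varepsilon\to0$ proves (7). ∎

*Remark 1.* By Lemma 2, a SISO system can match the first $2m$ values in (8) to any accuracy. From these values, (1) infers only $\gamma(2^mN)\ge1$. By Theorem 1 and Lemma 2, the best possible inference lies between $\sqrt{m/(18\ln(3N))}$ and $\sqrt m$. The periods in (8) span a range exponential in $M$, and we make no such claim for data confined to one octave.

## V. Whole Curves

### A. Feasible Curves

For $f\colon\mathbb Z/Q\to\mathbb R$ and $d\mid Q$, the norm of the marginal of $f$ modulo $d$ is
$$V_d(f)=\sum_{x\bmod d}\Big|\sum_{y\equiv x\ (\mathrm{mod}\ d)}f(y)\Big|.$$
Let $\mathcal K_Q$ be the set of finite sums of vectors $(V_d(f))_{d\mid Q}$. It is a closed convex cone, being generated by a compact set in the hyperplane $V_Q=1$.

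**Definition 3.** A function $\phi\colon(0,\infty)\to[0,\infty)$ is *feasible* if it is continuous, vanishes on some interval $(0,a]$, and satisfies $(\phi(ds))_{d\mid Q}\in\mathcal K_Q$ for all $s>0$ and $Q\in\mathbb N$.

Each cone condition involves only finitely many commensurable periods. The difficulty in passing to a continuum is that a high frequency intended for one period is also a harmonic of many others. The next lemma makes those unwanted contributions negligible.

**Lemma 3.** Let $Q\ge2$, and let $R$ be the product of its prime divisors. Let $f\colon\mathbb Z/Q\to\mathbb R$ satisfy $V_d(f)=0$ unless $R\mid d$. Let $w\ge0$ be smooth with compact support in $(0,\infty)$, and suppose that for each $T\le b$ at most one $n\in\mathbb N$ has $w(T/n)\ne0$. Put
$$\Phi(T)=\sum_{n\ge1}w(T/n)\,V_{(n,Q)}(f). \tag{9}$$
For every $\eta>0$ there is a scalar kernel $g$ such that $\hat g$ has compact support, $\hat g(0)=0$, $|\hat g|\le\eta$, and for all $T\le b$
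$$\big|\|\Pi_Tg\|_1-\Phi(T)\big|\le\eta,\qquad\big\|\min(|\Pi_Tg|,1)\big\|_1\le\eta. \tag{10}$$

*Proof.* *Step 1: a trigonometric model.* We may assume $f\ne0$. With a Fejér kernel $\mathcal F$, define
$$U(\theta)=\frac12\sum_{x=0}^{Q-1}f(x)\sum_\pm\mathcal F\Big(\theta\pm\frac{x+1/4}Q\Big)=\sum_rc_re(r\theta).$$
The function $U$ is real and even, so the $c_r$ are real. Let $q_r$ be the reduced denominator of $r/Q$. Since $|c_r|\le V_{q_r}(f)$, we have $R\mid q_r$ whenever $c_r\ne0$. From now on only these $r$ are used.

Put $U_n(\theta)=\sum_{r:\,q_r\mid n}c_re(nr\theta/Q)$ and $d=(n,Q)$. The function $U_n$ has the same law as the average of $U$ over shifts by multiples of $d/Q$. That average is the convolution of $\mathcal F$ with an atomic measure of total variation $V_d(f)$, because the offset $1/4$ keeps the two reflected families of atoms disjoint. As the degree of $\mathcal F$ grows, $\|U_n\|_1\to V_d(f)$ and $U_n\to0$ in measure. There are finitely many $d$, so we can fix the degree such that for all $n$
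$$\|w\|_\infty\big|\|U_n\|_1-V_{(n,Q)}(f)\big|\le\frac\eta2,\qquad\big\|\min(\|w\|_\infty|U_n|,1)\big\|_1\le\frac\eta2. \tag{11}$$

*Step 2: prime harmonics.* Fix $K\in\mathbb N$. For integers $x_1,\dots,x_K,z$ put
$$y=1+Qz,\qquad\kappa_{i,r}=x_i+ry/Q,\qquad\ell_{i,r}=q_r\kappa_{i,r}=q_r(x_i+rz)+q_rr/Q.$$
The $\ell_{i,r}$ are integer affine forms with pairwise nonproportional linear parts. A prime dividing $Q$ divides $q_r$ but not $q_rr/Q$, so it never divides $\ell_{i,r}$. Modulo any other prime, taking $x_i\equiv1$ and $y\equiv0$ makes all the forms nonzero.

Apply the Green–Tao–Ziegler theorem in cones that approach the direction $(1,\dots,1,0)$ and whose closures, apart from the origin, avoid more and more of the rational hyperplanes. Choosing a sufficiently distant point in each cone gives a sequence along which:

- all $\ell_{i,r}$ are prime;
- $X:=x_1\to\infty$ and $\kappa_{i,r}/X\to1$;
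- every fixed nontrivial integer linear relation among $y,x_1,\dots,x_K$ eventually fails.

In particular, the primes $\ell_{i,r}$ are eventually distinct.

*Step 3: the kernel.* Let $\beta=\mathbb E|\sum_{i=1}^K\cos2\pi\vartheta_i|$ for independent uniform $\vartheta_i$. This number is of order $\sqrt K$. Put
$$\delta=K^{-1/4},\qquad\lambda=1/(2\delta\beta)=O(K^{-1/4}).$$
Implied constants depend only on $Q,f,w,b,\mathcal F$. Let $\chi$ be completely multiplicative, with $\chi(\ell_{i,r})=\exp(j\delta c_r)$ and $\chi=1$ at all other primes. Define a real Schwartz function $g$ by
$$\hat g(\nu)=\lambda\,w(X/\nu)\,\nu^{j\tau}\quad(\nu>0),\qquad\hat g(-\nu)=\overline{\hat g(\nu)}.$$
Then
$$\Pi_Tg(\theta)=2\lambda\operatorname{Re}\Big[T^{-j\tau}\sum_{k\ge1}w(XT/k)\,k^{j\tau}e(k\theta)\Big]. \tag{12}$$
For $T\le b$ only $k\le C_0X$ contribute, where $C_0=b/\min\operatorname{supp}w$. By Kronecker's theorem, choose $\tau$ with $\sum_{k\le C_0X}|k^{j\tau}-\chi(k)|\le1$.

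We make four replacements in (12), estimating each error in $L^1$ uniformly in $T\le b$.

1. Replace $k^{j\tau}$ by $\chi(k)$. The error is $O(\lambda)$.
2. Replace $\chi(k)$ by $\chi(k)-1$. The removed sum $\sum_kw(XT/k)e(k\theta)$ is $\Pi_{XT}$ of a fixed complex Schwartz function, so the error is again $O(\lambda)$.
3. For large $X$, an integer $k\le C_0X$ has at most one prime factor $\ell_{i,r}$, counted with multiplicity. Only the $O(K)$ harmonics $k=n\kappa_{i,r}$ with $q_r\mid n$ and $n\le2C_0$ therefore remain. For these, replace $\chi(k)-1$ by $j\delta c_r$. By Parseval's identity the error is $O(\lambda\delta^2\sqrt K)=O(K^{-1/4})$.
4. Replace $w(XT/k)$ by $w(T/n)$ for all these triples $(n,i,r)$. For fixed $K$, the error tends to 0 as $X\to\infty$.

What remains is
$$\sum_nw(T/n)\,U_n(y\theta)\cdot\frac1\beta\sum_{i=1}^K\cos(2\pi nx_i\theta+\alpha), \tag{13}$$
where $\alpha=\pi/2-\tau\ln T$. At most one $n$ contributes.

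*Step 4: the limit.* By Weyl's criterion, $y\theta,x_1\theta,\dots,x_K\theta$ become independent and uniform as $X\to\infty$. In this limit the last factor of (13) is independent of $U_n$ and has mean absolute value 1. Hence the $L^1$ norm of (13) tends to $w(T/n)\|U_n\|_1$. By Jensen's inequality and (11), the limiting mean of its absolute value truncated at 1 is at most $\eta/2$.

Both limits are uniform, since $n$, $w(T/n)$ and $\alpha\bmod2\pi$ range over a compact set. Taking first $K$ and then $X$ large gives (10) and $|\hat g|\le\eta$. ∎

### B. Realization

**Theorem 3.**

1. If $\phi$ is feasible and $b,\varepsilon>0$, then some stable SISO system satisfies $|\gamma-\phi|\le\varepsilon$ and $|\tilde\gamma-\phi|\le\varepsilon$ on $(0,b]$, and $|G(j\omega)|\le\varepsilon$ for all $\omega$.
2. For every stable SISO system, $\tilde\gamma$ is a uniform limit of feasible curves. Hence $\gamma$ is within a factor of 2 of such a limit.

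*Proof.* We first approximate $\phi$ by a finite sum of functions (9), using an average over a multiplicative Følner set. Let $L\ge\max(2,b/a)$ be an integer, let $R$ be the product of the primes up to $L$, and put $Q=R^m$. Let $\mathcal D=\{d:R\mid d\mid Q\}$. Define $\Psi_s(d)=\phi(sd)/|\mathcal D|$ for $d\in\mathcal D$, and $\Psi_s(d)=0$ for the other divisors of $Q$. Consider
$$\Sigma(T)=\sum_{n\ge1}\Psi_{T/n}\big((n,Q)\big),\qquad T\le b.$$
Write $n=dk$ with $d=(n,Q)$. A nonzero term equals $\phi(T/k)/|\mathcal D|$ and has $d\in\mathcal D$ and $k\le L$. The terms with $k=1$ sum to $\phi(T)$. If $2\le k\le L$ and $\ell$ is a prime factor of $k$, then $(dk,Q)=d$ forces $\ell^m\mid d$. This holds for a fraction $1/m$ of $\mathcal D$. Thus
$$|\Sigma-\phi|\le\frac Lm\max_{(0,b]}\phi\quad\text{on }(0,b].$$
Fix a large $m$.

Nonzero terms of $\Sigma$ have $T/n\in[a/Q,b]$. Take finitely many smooth $w_i\ge0$, supported on short subintervals of $[a/(2Q),2b]$, whose sum is at most 1 everywhere and equals 1 on $[a/Q,b]$. Choose $s_i\in\operatorname{supp}w_i$. Only $n\le2bQ/a$ can have $w_i(T/n)\ne0$. For short enough supports, each $w_i$ therefore satisfies the hypothesis of Lemma 3. By uniform continuity, $\Sigma$ is then uniformly close to
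$$\sum_i\sum_nw_i(T/n)\,\Psi_{s_i}\big((n,Q)\big). \tag{14}$$

By feasibility, $(\Psi_{s_i}(Rd))_{d\mid Q/R}$ is a finite sum of vectors $(V_d(f'))_d$ with $f'$ defined on $\mathbb Z/(Q/R)$. Transfer each $f'$ to the multiples of $R$ in $\mathbb Z/Q$ by $x\mapsto Rx$. Then convolve it with $\frac12(\delta_0-\delta_{Q/\ell^m})$ for every prime $\ell\mid R$, where $\delta_x$ is a unit mass. Call the result $f$.

If some prime $\ell\mid R$ does not divide $d$, then $d\mid Q/\ell^m$, so $V_d(f)=0$. If $R\mid d$, then $V_d(f)=V_{d/R}(f')$, because the translates making up $f$ lie in distinct classes modulo $R$ and their weights have total absolute value 1. Hence (14) is a finite sum of functions (9).

We now add the kernels of Lemma 3 one at a time. Let $h$ be the sum of those already chosen, and let $g$ be the next, with target $\Phi$. Since $\hat h$ has compact support, $\Pi_Th$ is uniformly bounded for $T\le b$. The inequality
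$$0\le|s|+|t|-|s+t|\le2\min(|s|,|t|)$$
and (10) give
$$\|\Pi_T(h+g)-\mu\|_1=\|\Pi_Th-\mu\|_1+\Phi(T)+O(\eta),$$
uniformly for $T\le b$ and bounded $\mu$. A minimizing $\mu$ in (2) is at most twice the $L^1$ norm of the periodization in absolute value, so it is bounded independently of $\eta\le1$. Thus adding $g$ increases both $\gamma$ and $\tilde\gamma$ by $\Phi+O(\eta)$. Choosing $\eta$ small enough at each step and applying Lemma 1 proves part 1.

For part 2, approximate the impulse response in $L^1$ by a kernel $g$ with compactly supported $\hat g$. Then $\phi=\tilde\gamma_g$ is uniformly close to $\tilde\gamma$, is continuous, and vanishes near 0. Moreover, $\phi(ds)=\int_0^sV_d(f_t)\,dt$ for $d\mid Q$, where
$$f_t(x)=\sum_kg(t+xs+kQs)-\frac{\hat g(0)}{Qs}.$$
This vector of integrals belongs to the closed convex cone $\mathcal K_Q$. ∎

*Remark 2.* If $\psi\ge0$ is continuous and vanishes near 0, then $\phi(T)=(\sum_k\psi(T/k)^2)^{1/2}$ is feasible. Indeed, reducing $d/k$ to lowest terms gives $\phi(ds)^2=\sum_{n\mid d}v_n^2$ with $v_n^2=\sum_{(k,n)=1}\psi(ns/k)^2$. Hence $\phi(ds)=\mathbb EV_d(f)$ for
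$$f(x)=\frac{\sqrt{\pi/2}}Q\sum_{n\mid Q}v_n\Big(\xi_n\cos\frac{2\pi x}n+\xi_n'\sin\frac{2\pi x}n\Big),$$
with independent standard Gaussians $\xi_n,\xi'_n$. Taking $\psi$ to be a bump supported within one octave shows that a PAG plot can have a broad resonance peak, repeated at its multiples, while the Bode magnitude is negligible at every frequency.

## VI. Nonlinear Case

The restrictions of Section IV disappear when the output map is nonlinear, even with a single output.

**Theorem 4.** For every specification and every $\varepsilon>0$ there is a SISO system $\dot x=Ax+Bu$, $y=g(x)$, with $A$ Hurwitz and $g$ smooth and zero near the origin, that has the following property. For each $k$, the supremum of the steady-state AC amplitude of $y$ over zero-mean $T_k$-periodic inputs with $\|u\|_\infty\le1$ lies in $[\phi_k-\varepsilon,\phi_k]$.

*Proof.* Let $\omega_i=2\pi/T_i$, and let $z_i$ be the response to $u$ of
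$$G_i(s)=\frac\pi4\,\frac{\zeta s}{s^2+\zeta s+\omega_i^2},\qquad\zeta>0.$$
We have $G_i(\pm j\omega_i)=\pi/4$. At all other nonzero harmonics $n\omega_k$, we have $G_i(jn\omega_k)=O(\zeta/|n|)$. By the Cauchy–Schwarz inequality, the steady state of $z_i$ equals $\pi/4$ times the component of $u$ at frequency $\omega_i$, up to an error $O(\zeta)$ that is uniform over the inputs considered.

Let $0<\eta<1/4$. Let $\sigma\colon\mathbb R\to[0,1]$ be smooth, equal to 0 below $1-2\eta$ and to 1 above $1-\eta$. Put
$$y=\sum_i\phi_i\,\sigma(z_i)\prod_{r<i}\big(1-\sigma(z_r)\big).$$
The weights of the $\phi_i$ are nonnegative and sum to at most 1. For small $\zeta$, a $T_k$-periodic input can have $\sigma(z_i)\ne0$ in steady state only if $T_i\mid T_k$. Hence $0\le y\le\phi_k$, which gives the upper bound.

Now let $u$ be the unit square wave of period $T_k$. Then $z_k$ is close to a unit sinusoid, and every other $z_i$ has amplitude at most $1/3+O(\zeta)$. So $y=\phi_k\sigma(z_k)$ reaches $\phi_k$, while its mean is $O(\sqrt\eta)$. Choose $\eta$ and then $\zeta$ small. ∎

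## VII. Example

The lower bound in Theorem 2 is asymptotic, but (1) is already incomplete at seven periods. The reason is that $\frac12+\frac13+\frac15>1$. The collision argument below adapts that of Kilian and Nisan for threshold secret sharing (see [8]).

**Proposition 1.** Every stable SISO system satisfies, for all $T>0$,
$$\min_{n\in\{6,10,15\}}\gamma(nT)\le\frac{362}{363}\,\gamma(30T)+20\max_{\ell\in\{2,3,5\}}\gamma(\ell T). \tag{15}$$

*Proof.* Take $T=1$, and let $\varepsilon$ be the maximum in (15). Put $F(t)=\sum_kh(t+30k)$. Let $F_n$ be the average of $F$ over shifts by multiples of $n$, minus the mean of $F$. Then $\|F_n\|_1=\tilde\gamma(n)\le2\varepsilon$ for $n=1,2,3,5$. Subtracting $F_2+F_3+F_5-2F_1$ from $F$ makes the gains at $2,3,5$ zero and changes each of the other gains by at most $10\varepsilon$. It thus suffices to treat integrable $F$ with $\varepsilon=0$.

Subtract the median from $F$, so that $\|F\|_1=\Gamma:=\gamma(30)$. After a change of sign, assume $c=\int_0^{30}F\ge0$. For $t\in[0,1)$ put $f_t(x)=F(t+x)$, $x\in\mathbb Z/30$. For almost every $t$, the marginal of $f_t$ modulo $\ell=2,3,5$ is the constant $c/\ell$. Let
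$$v_t=\|f_t^-\|_1,\qquad W=\int_0^1v_t\,dt,\qquad\Delta=\Gamma-\min_{n\in\{6,10,15\}}\gamma(n).$$
Then $\|f_t^+\|_1=v_t+c$ and $\Gamma=2W+c$.

If $v_t>0$, draw $X$ and $Y$ independently with laws proportional to $f_t^+$ and $f_t^-$. With $b_x$ the marginal of $f_t^-$ modulo $\ell$,
$$\Pr(X\equiv Y\bmod\ell)=\frac{\sum_xb_x(b_x+c/\ell)}{v_t(v_t+c)}\ge\frac1\ell.$$
The number $k$ of these three congruences that hold has mean at least $31/30$, and $\binom k2\ge k-1$. Hence
$$\frac1{30}\le\sum_{n\in\{6,10,15\}}\Pr(X\equiv Y\bmod n)\le\sum_{n\in\{6,10,15\}}\frac{\|f_t\|_1-V_n(f_t)}{2v_t}.$$
The last step uses $ab\le(v_t+c)\min(a,b)$ for corresponding entries $a,b$ of the marginals of $f_t^\pm$. Since $\gamma(n)\le\int_0^1V_n(f_t)\,dt$, we obtain $W\le45\Delta$.

The marginal of $f_t$ modulo 6 is a $2\times3$ table with entries $c/6\pm z_i$, where $z_1+z_2+z_3=0$. The entries are at least $-v_t$, so $\sum|z_i|=2\max|z_i|\le2(c/6+v_t)$. Subtracting the constant $c/6$ gives
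$$\gamma(6)\le4(c/6+W)=\tfrac23\Gamma+\tfrac83W.$$
Thus $\Delta\ge\Gamma/3-120\Delta$, that is, $\Delta\ge\Gamma/363$. ∎

Consider the specification with value 0 at the periods $2,3,5$ and value 1 at $6,10,15,30$. By (15), no sequence of stable SISO linear systems approaches it. By Theorem 4, systems with a nonlinear output do.

## VIII. Conclusions

For stable linear systems with $p\le M$ outputs, the restrictions on the PAG at $M$ periods exceed the subperiod bound by a factor $\sqrt{M/p}$, up to logarithms. For SISO systems on bounded ranges of periods, conditions on finitely many commensurable periods describe all gain curves, up to approximation and a factor of 2. The constructions give no useful bound on the system order. It remains open to close the logarithmic gap in (7), to remove the factor of 2 in Theorem 3, and to find the best improvement of (1) when the data lie in a single octave.

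## References

[1] A. Ponomarev, L. Gröll, and V. Hagenmeyer, "Period-aware asymptotic gain with application to a periodically forced synchronization circuit," arXiv:2603.24600, 2026.

[2] I. Karafyllis, "On the relation of IOS-gains and asymptotic gains for linear systems," arXiv:2001.06636, 2020.

[3] J. P. J. Krebbekx, R. Tóth, A. Das, and T. Chaffey, "Amplitude-dependent Bode diagrams via scaled relative graphs," arXiv:2603.09382, 2026.

[4] B. Ibinson, N. Linden, and A. Winter, "All inequalities for the relative entropy," *Commun. Math. Phys.*, vol. 269, pp. 223–238, 2007.

[5] C. Asmuth and J. Bloom, "A modular approach to key safeguarding," *IEEE Trans. Inf. Theory*, vol. 29, pp. 208–210, 1983.

[6] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, vol. 10, pp. 223–231, 1997.

[7] A. Neyman, "The maximal variation of martingales of probabilities and repeated games with incomplete information," *J. Theoret. Probab.*, vol. 26, pp. 557–567, 2013.

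[8] A. Bogdanov, S. Guo, and I. Komargodski, "Threshold secret sharing requires a linear-size alphabet," *Theory of Computing*, vol. 16, no. 2, pp. 1–18, 2020.

[9] B. Green and T. Tao, "Linear equations in primes," *Ann. of Math.*, vol. 171, pp. 1753–1850, 2010.

[10] B. Green and T. Tao, "The Möbius function is strongly orthogonal to nilsequences," *Ann. of Math.*, vol. 175, pp. 541–566, 2012.

[11] B. Green, T. Tao, and T. Ziegler, "An inverse theorem for the Gowers $U^{s+1}[N]$-norm," *Ann. of Math.*, vol. 176, pp. 1231–1372, 2012.
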